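\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eqdef}{\overset{\text{def}}{=}}

\title{One-Point Feedback for Composite Optimization:\\ A Short Proof without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beznosikov, Stepanov, Voronov and Gasnikov proved a convergence theorem for a sliding method that minimizes the sum of a smooth convex function, given by its gradients, and a Lipschitz convex function, given by noisy values. We give a short, self-contained proof of their theorem for the same method, in every $\ell_p$ proximal setup, with slightly better constants. A reflection of the sphere shows directly that the mean of the finite-difference estimator is an approximate subgradient. This removes the smoothed objective and Stokes' theorem from the analysis. An integral along a half-circle replaces concentration of measure, and one inequality covers both loops of the method.
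\end{abstract}

\section{Introduction}

\textbf{Composite optimization.} Consider the convex problem
\begin{equation}\label{problem}
\min_{x\in\X}\ \Psi_0(x)\eqdef f(x)+g(x),
\end{equation}
where $\X\subset\R^n$, the function $g$ is smooth, and $f$ is only Lipschitz. The two terms may have very different costs. In distributed and federated learning, for instance, $f$ collects the local losses and $g$ penalizes disagreement between devices, so each gradient of $g$ takes a round of communication. Lan's sliding technique \cite{lan} saves such rounds by reusing one gradient of $g$ for many steps on $f$.

\medskip
\textbf{Gradient-free methods.} Suppose that a query to $f$ returns only a noisy value. A subgradient is then replaced by
\begin{equation}\label{estimator}
s(x)\eqdef\frac{n}{2r}\bigl(f(x+re)+\xi^+-f(x-re)-\xi^-\bigr)\,e,
\end{equation}
where $r>0$ and $e$ is a uniformly random Euclidean unit vector. The errors $\xi^+$ and $\xi^-$ need not cancel; this model is known as one-point feedback.

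Beznosikov, Stepanov, Voronov and Gasnikov \cite[Theorem 3.2]{bsvg} showed that sliding with \eqref{estimator} reaches accuracy $\varepsilon$ after $O(\varepsilon^{-1/2})$ gradients of $g$, as if $f$ were absent, and $O(\varepsilon^{-4})$ noisy values of $f$. Their proof passes to a smoothed problem, analyzes stochastic sliding there, and transfers the result back to \eqref{problem}. Our aim is a direct proof.

\subsection{Our contribution}

We prove the theorem of \cite{bsvg} using only basic facts about convex functions and the moments of one coordinate of a random unit vector. The proof has three steps, compared with the earlier argument in Table~\ref{tab}.

The main new step concerns the mean of \eqref{estimator}. Pairing $e$ with its mirror image writes $\E\la s(x),w\ra$ as an average of slopes of $f$ over chords parallel to $w$. Slopes of a convex function increase along a line, and this alone makes $\E s(x)$ an approximate subgradient of $f$.

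The second moment is bounded by integrating along a random half-circle from $e$ to $-e$. Finally, we treat each inner iterate as a candidate for the next outer point. This gives one inequality for $\Psi_0$ itself, and its weighted sum is the theorem.

\begin{table}[h!]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.17\textwidth}|p{0.42\textwidth}|p{0.30\textwidth}}
\hline
 & \textbf{Proof in \cite{bsvg}, with its cited inputs} & \textbf{This paper}\\ \hline
Mean of $s$ & smoothed function: its differentiability, Stokes' formula, gradient bound and approximation error & one reflection\\ \hline
Second moment & concentration of measure on the sphere & one integral over $[0,\pi]$\\ \hline
Two loops & convergence lemma for an auxiliary subproblem, outer convergence lemma, general recursion lemma used twice & one inequality, summed with explicit weights\\ \hline
\end{tabular}
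\caption{\small Ingredients of the two proofs. Everything in the last column is proved below.}
\label{tab}
\end{table}

\subsection{Comparison with known results}

\textbf{Sliding.} The two-loop scheme and its step sizes are due to Lan \cite{lan}. His analysis was adapted to two-point feedback in \cite{bgg} and to one-point feedback in \cite{bsvg}; these three papers are the closest to ours. The recent work \cite{wxz} on the strongly convex case follows the same plan. Our summation is a reorganization of Lan's and relies on the same cancellations. Convex combinations of the previous outer point with inner iterates also appear in accelerated and universal sliding \cite{lo,wozl}.

\medskip
\textbf{Gradient-free methods.} The usual analysis identifies $\E s(x)$, through Stokes' theorem, with the gradient of the average of $f$ over a ball \cite{ny,fkm}. Inequality \eqref{mean} below is a known consequence of that identity. We have not seen its proof by reflection elsewhere.

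Shamir \cite{shamir} bounded the second moment of the symmetric estimator using concentration of measure. We keep his Cauchy--Schwarz step and replace concentration by a spherical version of the Maurey--Pisier rotation argument \cite{pisier}. It is especially short here because the two query points are antipodal. Akhavan et al.\ \cite{acpt} use a Poincar\'e-type inequality for a different estimator, on the $\ell_1$-sphere; they also note that the noise need not be centered. Bounds on the moments of $\|e\|_q$ like the one we prove can be found in \cite{shamir,gvg}.

The shortest earlier route that we know to a theorem of this form is to insert the smoothing estimates, collected in \cite[Theorems 2.1 and 2.2]{power}, into Lan's stochastic sliding theorem. Once these inputs are proved, that route contains the whole middle column of Table~\ref{tab}. None of the works cited here is used in our proofs.

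\section{Preliminaries}

Throughout, $n\ge2$ and $\|\cdot\|=\|\cdot\|_p$ with $1\le p\le\infty$. The dual norm is $\|\cdot\|_*=\|\cdot\|_q$, where $1/p+1/q=1$. As in \cite{bsvg}, the geometry enters the bounds through
\[
p^2(n)\eqdef\min\{2q-1,\ 32\ln n-8\}\,n^{2/q-1}.
\]

\begin{definition}[$L$-smoothness]
A differentiable function $g$ is $L$-smooth on a convex set $\X$ if $\|\nabla g(x)-\nabla g(y)\|_*\le L\|x-y\|$ there.
\end{definition}
Integrating along a segment, one obtains for such a function
\begin{equation}\label{smooth}
g(y)\le g(x)+\la\nabla g(x),y-x\ra+\tfrac L2\|y-x\|^2,\qquad x,y\in\X.
\end{equation}

\begin{definition}[Bregman divergence]
Fix a continuously differentiable $\nu$ that is $1$-strongly convex on $\X$ for $\|\cdot\|$. Its divergence is
\[
V(x,y)\eqdef\nu(y)-\nu(x)-\la\nabla\nu(x),y-x\ra\ \ge\ \tfrac12\|x-y\|^2,
\]
and the Bregman diameter of $\X$ is $D\eqdef\max_{x,y\in\X}\sqrt{2V(x,y)}$.
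\end{definition}

\section{Main part}

We work under the assumptions of \cite{bsvg}. The set $\X$ is convex and compact with $D>0$, and $x^*$ solves \eqref{problem}. The function $g$ is convex and $L$-smooth on $\X$, with $L>0$. The function $f$ is convex on $\R^n$ and satisfies $|f(x)-f(y)|\le G\|x-y\|_2$, with $G>0$.\footnote{The queries may leave $\X$. If $f$ has these properties only on a compact convex set $K\supseteq\X$, one uses, as in \cite{bsvg}, the extension $\min_{z\in K}\{f(z)+G\|x-z\|_2\}$. It agrees with $f$ on $K$, is convex as a partial minimum of a jointly convex function, and is $G$-Lipschitz as a minimum of $G$-Lipschitz functions.}

Each evaluation of \eqref{estimator} uses a triple $(e,\xi^+,\xi^-)$ independent of the past. The direction $e$ is independent of $(\xi^+,\xi^-)$, and $\E(\xi^\pm)^2\le\sigma^2$. The further assumption $\E\xi^\pm=0$ of \cite{bsvg} is not needed.

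\subsection{From first to zero-order}

Put
\[
B^2\eqdef p^2(n)\Bigl(5nG^2+\frac{n^2\sigma^2}{r^2}\Bigr).
\]
Since $B\ge n^{1/q}G$ and $\|z\|_2\le\|z\|_1\le n^{1/q}\|z\|$, we have
\begin{equation}\label{lip}
|f(x)-f(y)|\le B\|x-y\|.
\end{equation}
The next lemma, proved in Appendix~\ref{app:lemma}, is all that we need to know about the estimator.

\begin{lemma}\label{lem:estimator}
For all $x,y\in\R^n$,
\begin{align}
f(x)+\E\la s(x),y-x\ra&\le f(y)+2rG,\label{mean}\\
\E\|s(x)\|_*^2&\le B^2.\label{second}
\end{align}
\end{lemma}

Thus $s(x)$ is a stochastic subgradient of $f$ up to the additive error $2rG$. This error does not accumulate: we simply measure progress from the level $\Psi_0(x^*)+2rG$.

\subsection{Algorithm and convergence analysis}

Algorithm~\ref{alg} is the method \texttt{OPZOSA} of \cite{bsvg}, with the step sizes of their theorem substituted and the inner procedure written in place.

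\begin{algorithm}[h!]
\caption{Sliding with one-point feedback \cite{bsvg}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\overline x_0=x_0\in\X$, $r>0$, positive integers $N,T_1,\dots,T_N$
\For{$k=1,\dots,N$}
\State $\beta_k=\frac{2L}{k}$, \quad $\gamma_k=\frac2{k+1}$, \quad $\underline x_k=(1-\gamma_k)\overline x_{k-1}+\gamma_kx_{k-1}$
\State $h_k(\cdot)=g(\underline x_k)+\la\nabla g(\underline x_k),\,\cdot-\underline x_k\ra$, \quad $u_0=\tilde u_0=x_{k-1}$
\For{$t=1,\dots,T_k$}
\State draw $s_t=s(u_{t-1})$ according to \eqref{estimator}
\State $u_t=\argmin\limits_{u\in\X}\bigl\{h_k(u)+\la s_t,u\ra+\beta_kV(u_0,u)+\frac{\beta_kt}{2}V(u_{t-1},u)\bigr\}$\label{line:prox}
\State $\tilde u_t=(1-\theta_t)\tilde u_{t-1}+\theta_tu_t$, \quad where $\theta_t=\frac{2(t+1)}{t(t+3)}$
\EndFor
\State $x_k=u_{T_k}$, \quad $\overline x_k=(1-\gamma_k)\overline x_{k-1}+\gamma_k\tilde u_{T_k}$
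\EndFor
\State \textbf{Output:} $\overline x_N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $N\ge1$ and $A\ge B^2$. Run Algorithm~\ref{alg} with
\[
T_k=\max\Bigl\{1,\ \frac{ANk^2}{L^2D^2}\Bigr\},
\]
all rounded up or all rounded down. Then
\begin{equation}\label{rate}
\E[\Psi_0(\overline x_N)-\Psi_0(x^*)]\le2rG+\frac{19LD^2}{N(N+1)},
\end{equation}
and the number of inner iterations satisfies
\begin{equation}\label{count}
\sum_{k=1}^NT_k\le\frac{(N+1)^4}{L^2D^2}\cdot\frac A3+N.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. Balancing the two terms of \eqref{rate} gives the oracle complexities from which \cite{bsvg} derives its distributed and federated bounds.

\begin{corollary}
Let $0<\varepsilon\le LD^2$. With $A=B^2$, $r=\varepsilon/(4G)$ and $N=\lceil\sqrt{38LD^2/\varepsilon}\,\rceil$, the expected error of Algorithm~\ref{alg} is at most $\varepsilon$. It uses $O(\sqrt{LD^2/\varepsilon})$ gradients of $g$ and
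\[
O\left(\sqrt{\frac{LD^2}{\varepsilon}}+\frac{n\,p^2(n)G^2D^2}{\varepsilon^2}+\frac{n^2p^2(n)G^2\sigma^2D^2}{\varepsilon^4}\right)
\]
noisy values of $f$.
\end{corollary}
Indeed, each term in \eqref{rate} is at most $\varepsilon/2$, and $(N+1)^4=O(L^2D^4/\varepsilon^2)$ in \eqref{count}.

\medskip
\textbf{Remark.} To compare constants with \cite{bsvg}, write $[a,b]$ for $p^2(n)(a\,nG^2+b\,n^2\sigma^2/r^2)$, so that $B^2=[5,1]$. Some displays in \cite{bsvg} print $G$ in this expression; we read $G^2$, as in their proof. The theorem is stated there twice, both times with $20$ in place of $19$.
\begin{itemize}
\item The version proved in their supplement uses $A=[32,4]$ and has $[20,2]$ in place of $A/3$ in \eqref{count}. Theorem~\ref{thm:main} implies both conclusions.
\item The version in their main text uses $A=[224/3,16/3]$, so \eqref{rate} covers this schedule as well. The count printed with it has $[10,2]$ in place of $A/3$. This does not match the schedule, whose sum has leading coefficient $[224/9,16/9]$. However, the choice $A=B^2$ gives the same accuracy with $[5/3,1/3]$, which is below the printed count.
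\end{itemize}

\appendix
\part*{Supplementary Material}

\section{Basic Facts}

If $v$ is uniform on the unit sphere of a $d$-dimensional Euclidean space and $z$ is a fixed vector of that space, then for every integer $j\ge1$
\begin{equation}\label{moments}
\E\la z,v\ra^{2j}=\frac{1\cdot3\cdots(2j-1)}{d(d+2)\cdots(d+2j-2)}\,\|z\|_2^{2j}.
\end{equation}
To see this, write a standard Gaussian vector as $v$ times an independent length. The numerator is the $2j$-th moment of a standard normal variable, and the denominator is that of the length.

The following lemma only serves to identify the constant $p^2(n)$. It is trivial in the Euclidean case.

\begin{lemma}\label{lem:norm}
$(\E\|e\|_q^4)^{1/2}\le p^2(n)$.
\end{lemma}
\begin{proof}
The numerator in \eqref{moments} is at most $j^j$ by the AM--GM inequality. Hence
\[
(\E\|e\|_{2j}^4)^{1/2}\le(\E\|e\|_{2j}^{2j})^{1/j}\le j\,n^{1/j-1},
\]
where the first step is Jensen's inequality for $j\ge2$ and an equality for $j=1$. Since $\|e\|_q^2\le n^{\max\{2/q-1/j,\,0\}}\|e\|_{2j}^2$, we get
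\[
(\E\|e\|_q^4)^{1/2}\le j\,n^{\max\{2/q,\,1/j\}-1}.
\]
For finite $q$, the choice $j=\lceil q/2\rceil$ makes this at most $(2q-1)n^{2/q-1}$. For any $q$, the choice $j=\lceil\ln n\rceil$ makes it at most $3(\ln n+1)n^{2/q-1}$, and $3(\ln n+1)\le32\ln n-8$ for $n\ge2$.
\end{proof}

\section{Proof of Lemma \ref{lem:estimator}}\label{app:lemma}

Write $s(x)=\frac n{2r}(\delta+\zeta)e$, where $\delta=f(x+re)-f(x-re)$ is an odd function of $e$, and $\zeta=\xi^+-\xi^-$ is independent of $e$ with $\E\zeta^2\le4\sigma^2$.

\begin{proof}[Proof of \eqref{mean}]
Since $e$ and $-e$ have the same law, $\E s(x)=\frac nr\E[f(x+re)e]$. We may assume that $y=x+\ell w$ with $\ell>0$ and $\|w\|_2=1$. Put $a=\la e,w\ra$, which is almost surely nonzero. The mirror image $e'=e-2aw$ is also uniform on the sphere, and $\la e',w\ra=-a$. Averaging over $e$ and $e'$ gives
\begin{equation}\label{chords}
\E\la s(x),w\ra=\frac nr\,\E[af(x+re)]
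=\E\left[na^2\cdot\frac{f(x+re)-f(x+re')}{2ra}\right].
\end{equation}
The fraction is the slope of $f$, in the direction $w$, over the chord joining $x+re'$ and $x+re$. Let $b$ be the endpoint of this chord that lies farther in the direction $w$. By convexity, the slope over the chord is at most the slope over the next segment $[b,b+\ell w]$ of the same line. The point $b$ is at Euclidean distance $r$ from $x$, and $b+\ell w$ is at Euclidean distance $r$ from $y$. So the fraction is at most
\[
\frac{f(b+\ell w)-f(b)}{\ell}\le\frac{f(y)-f(x)+2rG}{\ell}.
\]
Substitute this into \eqref{chords}, use $\E[na^2]=1$, and multiply by $\ell$.
\end{proof}

\begin{proof}[Proof of \eqref{second}]
Let $e,v$ be the first two columns of a uniformly random orthogonal matrix. The half-circle $e_\tau=e\cos\tau+v\sin\tau$, $0\le\tau\le\pi$, joins $e$ to $-e$. By rotation invariance, its position and velocity $(e_\tau,\dot e_\tau)$ have the law of $(e,v)$ for every $\tau$.

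Let $f'(z)$ be the subgradient of least Euclidean norm, so $\|f'(z)\|_2\le G$. The function $\tau\mapsto f(x+re_\tau)$ is Lipschitz. Wherever it is differentiable, its derivative is $r\la f'(x+re_\tau),\dot e_\tau\ra$, because the supporting affine function at $x+re_\tau$ touches $f$ from below. Therefore
\[
\delta=-r\int_0^\pi\la f'(x+re_\tau),\dot e_\tau\ra\,d\tau.
\]
Given $e$, the vector $v$ is uniform on the unit sphere of $e^\perp$. Jensen's inequality, followed by \eqref{moments} for the projection of $f'(x+re)$ onto $e^\perp$, gives
\[
\E\delta^4\le(\pi r)^4\,\E\la f'(x+re),v\ra^4\le\frac{3(\pi rG)^4}{n^2-1}\le\Bigl(\frac{20r^2G^2}{n}\Bigr)^2.
\]
The last step uses $3/(n^2-1)\le4/n^2$ and $\pi^2<10$. Finally, $\E[\zeta\delta\|e\|_*^2]=0$ because $\delta$ is odd. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:norm},
\[
\E\|s(x)\|_*^2=\frac{n^2}{4r^2}\Bigl(\E[\delta^2\|e\|_*^2]+\E\zeta^2\,\E\|e\|_*^2\Bigr)
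\le\frac{n^2p^2(n)}{4r^2}\Bigl(\frac{20r^2G^2}{n}+4\sigma^2\Bigr)=B^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}

For a random point $z\in\X$, put $\Delta(z)\eqdef\E\Psi_0(z)-\Psi_0(x^*)-2rG$. Within the $k$-th outer iteration we drop the index $k$ from $\beta,\gamma,h,T$ and set
\[
y_t\eqdef(1-\gamma)\overline x_{k-1}+\gamma u_t,\qquad
R_t\eqdef V(u_0,x^*)+\frac t2V(u_{t-1},x^*)-\frac{t+2}2V(u_t,x^*).
\]

\begin{lemma}\label{lem:step}
Every inner iteration satisfies
\begin{equation}\label{step}
\Delta(y_t)\le(1-\gamma)\Delta(\overline x_{k-1})+\gamma\beta\,\E R_t+\frac{4\gamma B^2}{\beta t}.
\end{equation}
\end{lemma}
\begin{proof}
Since $y_t-\underline x_k=\gamma(u_t-u_0)$ and $L\gamma\le\beta$, inequality \eqref{smooth} gives $g(y_t)\le h(y_t)+\gamma\beta V(u_0,u_t)$. As $f+h$ is convex and $h\le g$,
\begin{equation}\label{upper}
\Psi_0(y_t)\le(1-\gamma)\Psi_0(\overline x_{k-1})+\gamma\bigl[f(u_t)+h(u_t)+\beta V(u_0,u_t)\bigr].
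\end{equation}
Let $Q$ be the function minimized in line~\ref{line:prox} of Algorithm~\ref{alg}. It equals $\frac{\beta(t+2)}2\nu$ plus an affine function, and $\la\nabla Q(u_t),x^*-u_t\ra\ge0$. Hence $Q(u_t)\le Q(x^*)-\frac{\beta(t+2)}2V(u_t,x^*)$. With $d_t=\|u_t-u_{t-1}\|$, this implies
\[
h(u_t)+\beta V(u_0,u_t)\le g(x^*)+\beta R_t+\la s_t,x^*-u_t\ra-\frac{\beta t}4d_t^2.
\]
Add $f(u_t)$, and pass from $u_t$ to $u_{t-1}$ using \eqref{lip} and H\"older's inequality. The bracket in \eqref{upper} is then at most
\[
g(x^*)+\beta R_t+\Bigl\{f(u_{t-1})+\la s_t,x^*-u_{t-1}\ra\Bigr\}+\Bigl\{(B+\|s_t\|_*)d_t-\frac{\beta t}4d_t^2\Bigr\}.
\]
Apply Lemma~\ref{lem:estimator} conditionally on the past. By \eqref{mean}, the first expression in braces has expectation at most $f(x^*)+2rG$. The second is at most $(B+\|s_t\|_*)^2/(\beta t)$, whose expectation is at most $4B^2/(\beta t)$ by \eqref{second}. Taking expectations in \eqref{upper} and subtracting $\Psi_0(x^*)+2rG$ proves \eqref{step}.
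\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S_t=\sum_{i=1}^t(i+1)=t(t+3)/2$. Since $\theta_t=(t+1)/S_t$, we have $S_t\tilde u_t=S_{t-1}\tilde u_{t-1}+(t+1)u_t$. Thus $\overline x_k$ is the average of $y_1,\dots,y_T$ with weights $(t+1)/S_T$. With the same weights the terms $R_t$ telescope. Using $(T+1)(T+2)/2=S_T+1$, we find
\[
\sum_{t=1}^T\frac{t+1}{S_T}R_t=\Bigl(1+\frac1{S_T}\Bigr)\bigl(V(u_0,x^*)-V(u_T,x^*)\bigr),
\qquad
\sum_{t=1}^T\frac{t+1}{S_T}\cdot\frac1t\le\frac{2T}{S_T}=\frac4{T+3}.
\]
Put $V_k=\E V(x_k,x^*)$ and $c_k=1+1/S_{T_k}$. Average \eqref{step} with these weights, use the convexity of $\Psi_0$, and multiply by $k(k+1)$:
\[
k(k+1)\Delta(\overline x_k)\le(k-1)k\,\Delta(\overline x_{k-1})+4Lc_k(V_{k-1}-V_k)+\frac{16B^2k^2}{L(T_k+3)}.
\]
By the choice of $T_k$, the last term is at most $16LD^2/N$. The $T_k$ are nondecreasing, so $\frac32\ge c_1\ge\dots\ge c_N>0$, and therefore $\sum_{k=1}^Nc_k(V_{k-1}-V_k)\le c_1V_0\le\frac34D^2$. Summing over $k$ gives
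\[
N(N+1)\Delta(\overline x_N)\le3LD^2+16LD^2,
\]
which is \eqref{rate}. The bound \eqref{count} follows from $T_k\le1+ANk^2/(L^2D^2)$ and $\sum_{k=1}^Nk^2\le(N+1)^3/3$.
\end{proof}

\end{document}
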